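# A Short Proof of a Corner Point Theorem for Polynomial Fractional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a sum and a product of positive integer powers of nonnegative affine functions on a polytope, where the total exponent of the product does not exceed any exponent in the sum. A theorem from 2012 states that if the sum is weakly (or strictly) below the product at the corner points, then it is so on the whole polytope. It also states that certain nonnegative ratios built from these terms are minimized at a corner point. We prove the full theorem from one use of the arithmetic-geometric mean inequality. The idea is to divide by all but one of the affine factors of the product, so that the terms of the sum can be treated separately. The method also determines the positive real exponents for which the corner point test is always valid.

Key words: corner points, fractional programming, arithmetic-geometric mean inequality, power cones.

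## Introduction

A linear inequality holds on a polytope as soon as it holds at the corner points. Theorem 1 of *A Class of Linearly Constrained Nonlinear Optimization Problems with Corner Point Optimal Solutions and Applications in Finance* (hereafter CP (2012)) extends this principle to inequalities between a sum of powers and a product of powers of nonnegative affine functions, under a condition on the exponents. How much does such a result require? In this paper we show that the arithmetic-geometric mean (hereafter AM-GM) inequality, used once, is enough. Our proof covers both statements of the theorem, including strict inequalities and functions that vanish at some points.

We then extend the argument to real exponents and record a consequence for expectations under moment constraints. The proof of the main theorem depends on neither addition.

There are two proofs with which ours should be compared. The one in CP (2012) converts the inequality into a multilinear inequality in several points and moves these points to corners one at a time. The conversion takes two applications of AM-GM, the generalized Hölder inequality, and a long count of combinations and permutations.

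A much shorter proof can be assembled from textbook convexity.[^1] Take $t$-th roots of both sides, where $t$ is the total exponent of the product. The right side is then concave, by concavity of the geometric mean. The left side is convex, by Minkowski's inequality and the convexity of real powers, combined through the rule for monotone compositions. This is the simplest other proof we know. Of its three classical inequalities we keep only the first, which we prove in a few lines, and we replace the other two by a division.

Our tools have well-known antecedents. Lemma 1 is a form of Hölder's inequality, and its proof is the classical one (Hardy, Littlewood and Pólya (1952), Section 2.7). Splitting a sum of powers with one auxiliary quantity per term is a standard device in conic optimization. See Ben-Tal and Nemirovski (2001), Corollary 2 of Vielma et al. (2017) for the Euclidean norm, and Blanco and Martínez-Antón (2023) for $p$-norms. The last paper is the closest to our setting: it treats a norm bounded by a geometric mean, first separating the two by a linking variable. What we add is the observation that the device applies directly to the inequality of CP (2012), with its unequal exponents and with no norm in between, and that this proves the whole theorem.

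Also related are Bector (1968), who shows that the square of a nonnegative convex function divided by a positive concave function is convex, and Martos (1965), who connects the scope of vertex methods with quasiconcavity.

[^1]: The facts needed are in Sections 3.1 and 3.2 of Boyd and Vandenberghe (2004). We have not seen this argument written out for the theorem, but we regard it as known.

## 1 One Lemma

Let $\Sigma\subset \mathbb R^k$ be a polytope, that is, a nonempty, closed and bounded set given by finitely many linear constraints. Its set $\Sigma_c$ of corner points is finite, and each point of $\Sigma$ is a convex combination of corner points. Let $f_1,\dots,f_n,g_1,\dots,g_m$ be affine functions (linear, with a constant term allowed). The inequality under study, in its weak and strict forms, is

$$\sum_{i=1}^n f_i(x)^{s_i}\ \le\ (<)\ \prod_{j=1}^m g_j(x)^{t_j}. \tag{1}$$

Throughout, $t=t_1+\dots+t_m$.

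Given a finite set $V$ and positive weights $\lambda_v$ with sum one, write $EZ=\sum_{v\in V}\lambda_vZ(v)$ for the average of a function $Z$ on $V$.

**Lemma 1** *If $Y,Z_1,\dots,Z_s$ are nonnegative functions on $V$ with $Y^s\le Z_1\cdots Z_s$, then $(EY)^s\le (EZ_1)\cdots(EZ_s)$.*

Proof: Put $c_j=EZ_j$. If some $c_j$ is zero, then $Z_j$ vanishes on $V$, hence so does $Y$, and the claim holds. Otherwise AM-GM gives

$$\frac{Y}{(c_1\cdots c_s)^{1/s}}\le\Big(\frac{Z_1}{c_1}\cdots\frac{Z_s}{c_s}\Big)^{1/s}\le\frac1s\Big(\frac{Z_1}{c_1}+\dots+\frac{Z_s}{c_s}\Big),$$

and the right side has average one. Q.E.D.

The use we make of the lemma can be seen in the example chosen in CP (2012). Suppose that $f_1^2+f_2^2\le g_1g_2$ on $V$, with all four functions positive. Put $h_i=f_i^2/g_2$, so that $h_1+h_2\le g_1$. Since $f_i^2=h_ig_2$, the lemma gives $(Ef_i)^2\le (Eh_i)(Eg_2)$. Adding these two inequalities yields $(Ef_1)^2+(Ef_2)^2\le (Eg_1)(Eg_2)$. The general case takes the same steps.

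## 2 Main Results

The following is Theorem 1 of CP (2012).

**Theorem 1** *Let $s_1,\dots,s_n,t_1,\dots,t_m$ be positive integers with $s_i\ge t$ for every $i$, and let all $f_i$ and $g_j$ be nonnegative on $\Sigma$.*

1. *Each form of (1) holds on $\Sigma$ if and only if it holds on $\Sigma_c$.*

2. *Let $1\le l\le n$, and suppose that the ratio*
$$\Gamma(x)=\frac{\prod_{j=1}^m g_j(x)^{t_j}-\sum_{i=l+1}^n f_i(x)^{s_i}}{\sum_{i=1}^l f_i(x)^{s_i}}$$
*has a nonnegative numerator and a nonzero denominator at every point of $\Sigma$. Then $\min_{\Sigma}\Gamma=\min_{\Sigma_c}\Gamma$.*

Proof: In Statement 1 only the passage from $\Sigma_c$ to $\Sigma$ needs proof. Suppose that (1) holds on $\Sigma_c$, and let $x\in\Sigma$. Write $x=\sum_{v\in V}\lambda_vv$, with $V\subseteq\Sigma_c$ and positive weights of sum one. Then $Ea=a(x)$ for every affine function $a$.

Write the right side of (1) as $g_1Q$, where $Q$ is the product of the other $t-1$ affine factors, counted with repetition ($Q=1$ if $t=1$). On $V$ define $h_i=f_i^{s_i}/Q$ where $Q>0$, and $h_i=0$ where $Q=0$. In the latter case (1) forces $f_i=0$. Thus at every point of $V$,

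$$f_i^{s_i}=h_iQ,\qquad \sum_{i=1}^n h_i\le g_1. \tag{2}$$

The product $h_iQ$ has $t\le s_i$ factors. Append $s_i-t$ factors equal to 1 and apply Lemma 1 to get $f_i(x)^{s_i}\le (Eh_i)\,Q(x)$. Summing over $i$,

$$\sum_{i=1}^n f_i(x)^{s_i}\ \le\ \Big(E\sum_{i=1}^n h_i\Big)Q(x)\ \le\ g_1(x)Q(x). \tag{3}$$

This is the weak form of (1). If (1) is strict on $\Sigma_c$, then on $V$ every $g_j$ is positive and $\sum_i h_i<g_1$. Hence $Q(x)>0$, and the last inequality in (3) is strict.

For Statement 2, put $\alpha=\min_{\Sigma_c}\Gamma\ge0$. The inequality $\Gamma\ge\alpha$ is the weak form of (1) with $f_i$ replaced by $\alpha^{1/s_i}f_i$ for $i\le l$. It holds on $\Sigma_c$, so by Statement 1 it holds on $\Sigma$. Equality is attained at a corner point. Q.E.D.

Lemma 1 is itself a special case of the theorem: take $\Sigma$ to be a simplex, $n=1$, $s_1=m$, and all $t_j=1$. So the one auxiliary inequality we use is one that every proof of the theorem must yield.

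Minkowski's inequality, which the convexity proof takes as an input, is here a consequence. For nonnegative vectors $a,b$ and a positive integer $t$, take $\Sigma=[0,1]$, $m=1$, $s_i=t$, $f_i(x)=(1-x)a_i+xb_i$ and $g_1(x)=(1-x)\|a\|_t+x\|b\|_t$, and evaluate (1) at $x=\frac12$.

Proposition 1 of CP (2012) allows real exponents when $n=1$, by rational approximation. The argument above handles every $n$ without approximation.

**Proposition 1** *Let the $s_i$ and $t_j$ be positive real numbers, and put $s=\min_i s_i$. If $s\ge t$, and either $n=1$ or $s\ge1$, then both statements of Theorem 1 hold for all affine $f_i,g_j$ that are nonnegative on $\Sigma$. For every other choice of exponents, Statement 1 fails for some nonnegative affine functions on $[0,1]$.*

Proof: For nonnegative functions on $V$, real $r>0$, and $p_j\ge0$ with $\sum_j p_j\le r$, we have

$$Y^r\le\prod_j Z_j^{p_j}\quad\Longrightarrow\quad (EY)^r\le\prod_j(EZ_j)^{p_j}, \tag{4}$$

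where factors with exponent zero are omitted. The proof is that of Lemma 1, using AM-GM with weight $p_j/r$ on $Z_j/c_j$ and the remaining weight on the number 1.

Assume the stated condition. If $n=1$, raising (1) to the power $1/s$ reduces Statement 1 to the case $s=1$. We may therefore suppose that $s\ge\max\{1,t\}$. Let (1) hold on $\Sigma_c$, and take $x$, $V$ and $E$ as before. Put $G=(\prod_j g_j^{t_j})^{1/s}$, and construct the $h_i$ of (2) with $G$ and $G^{s-1}$ in place of $g_1$ and $Q$. Applying (4) to $f_i^{s_i}=h_iG^{s-1}$ and to $G^s=\prod_j g_j^{t_j}$ gives

$$\sum_i f_i(x)^{s_i}\le\Big(E\sum_i h_i\Big)(EG)^{s-1}\le (EG)^s\le\prod_j g_j(x)^{t_j}.$$

If (1) is strict on $\Sigma_c$, then $0\le\sum_i h_i<G$ on $V$, and the middle inequality is strict. Statement 2 follows from Statement 1 exactly as before.

For the converse, label the terms so that $s_1=s$, and let any $f_i$ not mentioned be zero. If $s<t$, take $f_1(x)=g_j(x)=x$ for all $j$. Then (1) reads $x^s\le x^t$, which holds at 0 and 1 and fails between them. If $n\ge2$ and $s<1$, take $f_1(x)=x$, $f_2(x)=1-x$ and all $g_j=1$. Then (1) reads $x^s+(1-x)^{s_2}\le1$. This holds at 0 and 1, but fails for small $x>0$ because the left side is $1+x^s+O(x)$. Q.E.D.

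## 3 Applications

The financial applications in CP (2012) rest on a version of Theorem 1 for expectations, stated there as Proposition 3 with the proof omitted. We supply a proof of the part that concerns the inequality.

Let $\phi_i\ge0$, $\psi_j\ge0$ and $w_1,\dots,w_\nu$ be real Borel functions on an interval $I$, and let $E$ now denote expectation. Let $\Omega$ consist of the $I$-valued random variables $\tilde\epsilon$ for which all these functions are integrable and $Ew_1(\tilde\epsilon)=\dots=Ew_\nu(\tilde\epsilon)=0$. Let $\Omega_{\nu+1}$ consist of the members of $\Omega$ that take at most $\nu+1$ values.

**Proposition 2** *Let the exponents be as in Theorem 1. If*

$$\sum_{i=1}^n[E\phi_i(\tilde\epsilon)]^{s_i}\le\prod_{j=1}^m[E\psi_j(\tilde\epsilon)]^{t_j} \tag{5}$$

*holds on $\Omega_{\nu+1}$, then it holds on $\Omega$.*

Proof: We use the theorem of Richter (1957): given a probability measure and finitely many integrable real functions, some finitely supported probability measure on the same space gives each function the same expectation. Hence we may suppose that $\tilde\epsilon\in\Omega$ has finite support. The probability vectors on this support that satisfy the $\nu$ moment constraints form a polytope $\Sigma$. It is defined by nonnegativity and $\nu+1$ equations, so its corner points have at most $\nu+1$ nonzero coordinates. The expectations in (5) are nonnegative linear functions on $\Sigma$, and Theorem 1 gives the result. Q.E.D.

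With $\nu=1$ and $w_1(y)=y$, an inequality of the form (5) for fair risks need only be tested on fair risks with at most two values. This is the reduction that CP (2012) uses to study background risk.

## 4 Conclusion

After division by all but one factor of the product, inequality (1) splits into one monomial identity for each term and one linear inequality. Under averaging, AM-GM turns each identity into the required bound, and the linear inequality is preserved. This proves the corner point theorem of CP (2012) in full, without multilinear forms, counting arguments, Minkowski's inequality or limits.
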